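# Matrix Completion from Discrete Dithers: How Many Levels Are Needed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discrete dither compares each sampled entry of a low-rank matrix with one of $M$ fixed levels. Repeated comparisons can only place an entry between two adjacent levels. We ask how much further the rank constraint can locate it. For Gaussian factors of every fixed rank and $d$ sampled entries per row, we determine when consistent reconstruction converges and the exact order of its entrywise error quantiles. For rank at least two, two levels already give the order $1/d$. For rank one, the order is set by simultaneous rational approximation to the logarithms of the levels. With equispaced levels, the rank-one error vanishes if and only if $M\ge6$, and its decay exponent is at most $1-1/\pi(M/2)$, where $\pi$ counts primes. This exponent tends to one as $M$ grows, and equality in the bound is equivalent to a case of the Lang–Waldschmidt conjecture. An arbitrarily small perturbation of the levels gives, unconditionally, the best possible exponent $1-1/(M/2-1)$.

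## I. Introduction

One-bit matrix completion (one-bit MC) recovers a low-rank matrix from comparisons of a few of its entries with thresholds. Random thresholds, or dithers, let these comparisons carry amplitude information. With a continuous dither covering the signal range, any two distinct values are separated with positive probability.

Eamaz, Yeganegi and Soltanalian [1] proposed a cheaper *discrete* dither for one-bit MC, with the $M$ equispaced levels $kD/M$, $k=\pm1,\dots,\pm M/2$. Such a dither never separates two values lying between adjacent levels. Any finer resolution must come from the low-rank structure. We ask how many levels this requires and how fast the resolution improves with sampling.

### A. Prior Arts

Likelihood-based guarantees [2], [3] require a link function with nonvanishing derivative, whereas a discrete dither has a staircase link. For uniform dithers, [1] states a root-mean-square error of order $N^{-1/5}$ in the number $N$ of bits, and [4] obtains $N^{-1/2}$ up to logarithms. Discrete dithers are studied only numerically in [1].

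For fixed thresholds, it is observed in [2] that signs do not identify a rank-one matrix. Treating quantization as bounded noise, as in [5], leaves an error of the order of the cell width. The work [6] concerns completion of the rounded matrix itself. Gillis and Shitov [7] study the computation of a low-rank matrix that fits rounded data, and ask when this problem is well posed. We know of no earlier bound on the real-valued entries that vanishes for a fixed finite set of levels without added noise.

The closest arguments come from ordinal embedding. Chains of one-sided comparisons are used in [8], [9], and Ellenberg and Jain [9] obtain lower bounds from lattice configurations with a margin. Orbits of threshold maps constrain one-dimensional embeddings of graphons in [10]. Our rank-one obstruction is a version of the small-divisor phenomenon for commuting circle maps [11]. We also use the sign-pattern counting of [12], the sampling method of [13], and Padé-type integrals in the tradition of [14], [15].

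### B. Motivation and Contributions of the Paper

The experiments in [1] suggest that a discrete dither approaches the uniform one as $M$ grows, and that paper proposes to compensate for a small $M$ with more dither sequences. Our results address both points.

**1) Sharp rank-one rate.** We determine which symmetric sets of levels give a vanishing error, and find that error up to constants. A shortest-path algorithm attains it. Additional dither sequences do not change its order.

**2) Equispaced dithers.** In rank one, six levels are necessary and sufficient. The order of the error can change only when $M/2$ reaches a prime. Its exponent is below one for every $M$ and tends to one.

**3) Dither design.** We give explicit levels with the best order for each $M\ge6$. They beat the equispaced levels by a power of $d$ for every $M\ge8$.

**4) Higher rank.** For rank at least two, the arithmetic obstruction disappears and two levels give the order $1/d$, with no logarithmic factor.

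### C. Organization and Notation

Section II describes the model, Section III the algorithm and Section IV the guarantees. Section V concludes. The proofs are in the appendices.

*Notation:* The distance from $x$ to the nearest integer is $\|x\|_{\mathbb Z}$, and $|u|$ is the Euclidean norm. We write $a\lesssim b$ if $a\le Cb$ for a constant $C$, and $a\lesssim_P b$ if $a/b$ is bounded in probability as $n\to\infty$. The two-sided versions are $\asymp$ and $\asymp_P$. Constants may depend on the parameters declared fixed below.

## II. One-Bit Matrix Completion With Discrete Dithers

### A. Dithered One-Bit Sensing

Let $\mathbf X\in\mathbb R^{n\times n}$ have entries $X_{ij}=\langle u_i,v_j\rangle$ with $u_i,v_j\in\mathbb R^r$. The factors are *Gaussian* if their coordinates are independent $\mathcal N(0,\sigma^2)$ variables.

There are $M=2K$ levels $\pm t_1,\dots,\pm t_K$, in units such that $1=t_1<\dots<t_K$. The *equispaced* dither of [1] has $t_k=k$. Each position belongs to $\Omega$ independently with probability $d/n$. For $(i,j)\in\Omega$, we observe $m\ge1$ independent dithers $\tau^{(\ell)}_{ij}$, uniform on the levels, and the bits
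$$y^{(\ell)}_{ij}=\operatorname{sgn}\big(X_{ij}-\tau^{(\ell)}_{ij}\big),\qquad \operatorname{sgn}0=1 .$$
The rank, $\sigma$ and the levels are fixed, while $m$ is arbitrary. Throughout,
$$n\to\infty,\qquad d/\log n\to\infty,\qquad (d\log n)/n\to0. \tag{1}$$

### B. Consistent Reconstruction

A row with a very small factor crosses no level and cannot be resolved. We therefore measure the error by a quantile.

**Definition 1.** A matrix $\bar{\mathbf X}$ is *consistent* if it has rank at most $r$ and $y^{(\ell)}_{ij}(\bar X_{ij}-\tau^{(\ell)}_{ij})\ge0$ for every observed bit. Fix $\beta\in(0,1)$. The *error* of a matrix $\bar{\mathbf X}$ is the least $e$ such that $|\bar X_{ij}-X_{ij}|\le e$ for at least $\beta n^2$ entries. We write $\mathcal E$ for the supremum of the error over consistent matrices.

## III. Proposed Algorithm

Let $r=1$, and put
$$a_i=\log|u_i|,\qquad b_j=-\log|v_j|,\qquad \theta_k=\log t_k .$$
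Then $|X_{ij}|>t_k$ if and only if $a_i-b_j>\theta_k$. Call a sampled entry *large* if one of its bits equals the sign of the corresponding dither. Such a bit reveals the sign of the entry.

1. Regard the large entries as edges between rows and columns, and find the largest connected component $\mathcal C$. Propagate signs along it to obtain $s_{ij}=\operatorname{sgn}X_{ij}$ for all $i,j\in\mathcal C$.
2. Use the Bellman–Ford algorithm to find $\bar a_i,\bar b_j$ such that
$$s_{ij}\,y^{(\ell)}_{ij}\,(\bar a_i-\bar b_j-\theta_k)\ge0\quad\text{whenever } i,j\in\mathcal C,\ \tau^{(\ell)}_{ij}=s_{ij}t_k. \tag{2}$$
3. Output $\bar X_{ij}=s_{ij}e^{\bar a_i-\bar b_j}$ for $i,j\in\mathcal C$, and zero elsewhere.

The true values satisfy (2), so the system is feasible. Every consistent matrix agrees on $\mathcal C$ with a possible output. The reduction to sign propagation and two-variable inequalities follows [7].

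## IV. Theoretical Discussion

### A. Rank-One Theoretical Guarantees

Let $q$ be the dimension over $\mathbb Q$ of the span of the $\theta_k$. For $K\ge2$, define
$$\xi_k=\frac{\theta_k}{\theta_2},\qquad \eta(Q)=\max_k\|Q\xi_k\|_{\mathbb Z},\qquad \Lambda(d)=\min_{Q\in\mathbb Z,\ Q\ge1}\{Q+d\,\eta(Q)\}.$$
Set $\Lambda=1$ if $K=1$. The function $\Lambda$ is bounded if $q\le1$ and tends to infinity if $q\ge2$.

**Theorem 1.** *Let $r=1$ and let the factors be Gaussian. If $q\le1$, then $\mathcal E\gtrsim_P1$. If $q\ge2$, then*
$$\mathcal E\asymp_P 1/\Lambda(d),$$
*and the upper bound also holds for the algorithm of Section III.*

The proof is in Appendix A. In particular, levels in geometric progression never give a vanishing error, however many there are.

The upper bound uses only the following property, and under that property no decoder has a better order.

**Definition 2.** A sequence of rank-one matrices with nonzero entries is *spread* if the empirical distributions of the $a_i$ and the $b_j$ are tight and the following holds. For every $L$ there is $\kappa>0$ such that, for large $n$, each half-open interval of length $1/d$ in $[-L,L]$ contains at least $\kappa n/d$ of the $a_i$ and at least $\kappa n/d$ of the $b_j$.

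**Theorem 2.** *Let $q\ge2$. The upper bounds of Theorem 1 hold for every spread sequence. Conversely, there are two spread sequences that give identical bits at every entry and every level, yet differ by $\gtrsim1/\Lambda(d)$ in at least $90\%$ of their entries.*

The proof is in Appendix B.

### B. Convergence Rates of Equispaced and Designed Dithers

Define the decay exponent
$$\gamma=\liminf_{d\to\infty}\frac{\log\Lambda(d)}{\log d}.$$
For equispaced levels, unique factorization gives $q=\pi(M/2)$. By Theorem 1, the error vanishes exactly when $M\ge6$.

**Theorem 3.** *Consider the equispaced dither with $M\ge6$, and let $P_1,\dots,P_q$ be the primes up to $M/2$.*

1. *The order of $\Lambda$ depends on $M$ only through $q$, and $\Lambda(d)\lesssim d^{\,1-1/\pi(M/2)}$.*
2. *For $M\in\{6,8\}$, $1/\gamma$ is the irrationality exponent of $\log_23$, and $\Lambda(d)\asymp\sqrt d$ along an unbounded sequence of $d$. For every $M\ge6$, $\gamma>0.195$.*
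3. *$\gamma\to1$ as $M\to\infty$.*
4. *$\gamma=1-1/\pi(M/2)$ if and only if, for every $\epsilon>0$,*
$$\Big|\sum_{k=1}^q z_k\log P_k\Big|\gtrsim_\epsilon\|z\|_\infty^{-(q-1)-\epsilon}\qquad(z\in\mathbb Z^q\setminus\{0\}). \tag{3}$$

Inequality (3) is a special case of the Lang–Waldschmidt conjecture [16]. None of our results assumes it.

**Theorem 4.** *Let $K\ge3$. Every choice of levels satisfies $\Lambda(d)\lesssim d^{\,1-1/(K-1)}$. This order is attained whenever $\xi_k=c_k2^{(k-2)/(K-1)}$ for $k=2,\dots,K$, with positive rationals $c_k$ and $c_2=1$. These choices are dense among all choices of levels.*

Both proofs are in Appendix C. For example, the levels $\pm1,\pm2,\pm2^{\sqrt2}$ give $\mathcal E\asymp_P d^{-1/2}$.

| $M$ | 6 | 8 | 10 | 12 | 14 | 16 |
|---|---|---|---|---|---|---|
| Equispaced: upper bound on $\gamma$ | 1/2 | 1/2 | 2/3 | 2/3 | 3/4 | 3/4 |
| Designed: exact $\gamma$ | 1/2 | 2/3 | 3/4 | 4/5 | 5/6 | 6/7 |

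### C. Higher-Rank Theoretical Guarantees

**Theorem 5.** *Let $r\ge2$ and let the factors be Gaussian. For every $M\ge2$ and every choice of levels, $\mathcal E\asymp_P1/d$.*

The proof is in Appendix D. Its lower bound also holds for any dither distribution when $m$ is fixed, so in that case no continuous dither has a better order than two levels.

The difference between the ranks is geometric. The equation $\langle u,v\rangle=t$ pairs $v$ with a single point when $r=1$, and with a hyperplane when $r\ge2$. Averaging over hyperplanes is a compact operation, which removes the oscillating perturbations responsible for Theorem 1.

## V. Discussion

A symmetric discrete dither needs six levels in rank one and two levels in every higher rank. In rank one, its rate is governed by the multiplicative relations among the levels. Equal spacing creates such relations at every composite level.

The rate $1/\Lambda(d)$ is sharp, but the numerical value of its exponent for equispaced levels remains a problem in number theory. For $r\ge2$, our proof gives neither the dependence on $r$ nor an efficient decoder. We have not treated noise before quantization, or decoders that exploit an exactly known factor distribution.

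## Appendix A: Proof of Theorem 1

### A. Upper Bound

Let $q\ge2$ and $\rho=1/\Lambda(d)$. Then $\rho\to0$. Taking $Q=1$ shows that $d\rho\ge1$ for $d\ge2$.

**Lemma 1.** *For every $y$ in a fixed bounded interval, there are integers $z_2,\dots,z_K$ with $|y-\sum z_k\theta_k|\lesssim\rho$ and $\|z\|_1+1\lesssim d\rho$.*

*Proof.* Consider the lattice of points $(\sum_{k\ge2}z_k\xi_k,\ z_3/d,\dots,z_K/d)$. Its dual consists of the points $(Q,w_3,\dots,w_K)$ with $Q\in\mathbb Z$ and $Q\xi_k+w_k/d\in\mathbb Z$. A nonzero dual vector has length at least $d$ if $Q=0$, and at least $\max\{|Q|,d\eta(Q)\}$ otherwise. Both are at least $\Lambda(d)/2$.

In dimension $s$, the covering radius of a lattice times the length of a shortest nonzero dual vector is at most $s/2$ [17]. Hence a lattice point lies within $K\rho$ of $(y/\theta_2,0,\dots,0)$. This gives the first bound and $|z_k|\le Kd\rho$ for $k\ge3$. The first coordinate then bounds $z_2$. ∎

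Realize the Gaussian factors as initial segments of infinite sequences. By (1), Chernoff's bound and the Borel–Cantelli lemma, they are almost surely spread, with deterministic constants. It therefore suffices to treat a spread sequence.

Put $\epsilon=(1-\beta)/6$ and $p=d/(Mn)$. Choose $R$ such that $[-R,R]$ contains all but $\epsilon n$ of the $a_i$ and all but $\epsilon n$ of the $b_j$. Let $L=R+2\theta_K+3$. Let $G_k$ be the set of sampled entries whose first dither is $\operatorname{sgn}(X_{ij})t_k$. It is a random bipartite graph with independent edges of probability $p$.

*Step 1: Signs.* The rows with $a_i>L$ and the columns with $b_j<-L$ form two sets of size $\gtrsim n$. Since $np/\log n\to\infty$, with probability tending to one the graph $G_1$ connects them, and it attaches to them every row with $a_i\ge-L$ and every column with $b_j\le L$. All these edges are large entries. The resulting component has more than $n$ vertices, so it is $\mathcal C$.

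*Step 2: Medians.* Partition $[-L,L]$ into bins of equal width $w\in[C_0/d,2C_0/d]$, where $C_0\ge4M/(\kappa\epsilon^2)$ is a fixed integer. Let $I$ be the set of rows in one bin and $J$ the set of columns in any bin. Then $\epsilon^2p\min\{|I|,|J|\}\ge4$. The probability that some subsets of $I$ and $J$, each of relative size at least $\epsilon$, span no edge of $G_k$ is at most
$$2^{|I|+|J|}e^{-\epsilon^2p|I||J|}\le e^{-|I|-|J|}\le e^{-n/d}.$$
There are $O(d^2)$ triples $(I,J,k)$. By (1), we may assume that all such subsets span an edge.

Take any solution of (2). Let $A(x)$ be a median of the $\bar a_i$ over the rows in the bin of $x$, and define $B(y)$ from the columns in the same way. Then
$$\begin{aligned}x-y>\theta_k+2w&\ \Longrightarrow\ A(x)-B(y)\ge\theta_k,\\ x-y<\theta_k-2w&\ \Longrightarrow\ A(x)-B(y)\le\theta_k.\end{aligned} \tag{4}$$
For the first implication, take an edge of $G_k$ between the two bins with $\bar a_i\le A(x)$ and $\bar b_j\ge B(y)$, and apply (2). The second is symmetric.

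*Step 3: Chaining.* Applying (4) twice with $y=x-\theta_l+5w/2$ gives
$$x'\ge x+\theta_k-\theta_l+5w\ \Longrightarrow\ A(x')\ge A(x)+\theta_k-\theta_l \tag{5}$$
for $|x|,|x'|\le R+\theta_K+2$. Since $\theta_1=0$, the available steps include $0$ and every $\pm\theta_k$.

Now let $|x|,|x'|\le R+1$. Apply Lemma 1 to $y=x'-x-C_1\rho$ with a large constant $C_1$. We obtain a sum $g$ of $N$ steps $\pm\theta_k$, with $wN\lesssim\rho$ and
$$x'-x-2C_1\rho\le g\le x'-x-5w(N+1).$$
While steps of both signs remain, take a positive step if the partial sum is nonpositive, and a negative step otherwise. The partial sums then stay within $\theta_K$ of the interval between $0$ and $g$. We may thus apply (5) to each step, advancing an extra $5w$ each time, and finish at $x'$ with a zero step. This gives
$$A(x')-A(x)\ge g\ge x'-x-2C_1\rho.$$
Exchanging $x$ and $x'$ shows that $A(x)=x+A(0)+O(\rho)$ for $|x|\le R+1$. By (4) with $k=1$, we have $A(y-3w)\le B(y)\le A(y+3w)$. Hence $B(y)=y+A(0)+O(\rho)$ for $|y|\le R+1/2$.

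*Step 4: Individual entries.* Let $|x|\le R$. Fewer than an $\epsilon$ fraction of the rows in the bin of $x$ have $\bar a_i<B(x-3w)$. Otherwise $G_1$ would join one of them to a column in the bin of $x-3w$ with $\bar b_j\ge B(x-3w)$, contradicting (2). The same holds for rows with $\bar a_i>B(x+3w)$, and symmetrically for columns.

Apart from $3\epsilon n$ rows and $3\epsilon n$ columns, we therefore have $\bar X_{ij}=X_{ij}e^{O(\rho)}$ and $|X_{ij}|\le e^{2R}$. This proves the upper bound.

### B. Lower Bound

We construct a matrix that agrees with $\mathbf X$ at every level on $\Omega$. The case $K=1$ then follows from $K=2$, so assume $K\ge2$. Let $Q$ attain $\Lambda(d)$, and set
$$\phi(x)=\frac{c_0}{\Lambda(d)}\sin\frac{2\pi Qx}{\theta_2},\qquad \zeta_{ij}=\min_k|a_i-b_j-\theta_k|.$$
Since $Q\le\Lambda(d)$ and $d\eta(Q)\le\Lambda(d)$,
$$|\phi(a_i)-\phi(b_j)|\le2\pi c_0\Big(\frac{\zeta_{ij}}{\theta_2}+\frac1d\Big). \tag{6}$$

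Give each edge $(i,j)\in\Omega$ the length $\zeta_{ij}$. Call a vertex *good* if, for every $N\ge1$, each simple path of $N$ edges starting there has length at least $c_1N/d$.

The variables $a_i,b_j$ have unimodal densities bounded by $1/2$. Along a given path with given levels, the $N$ differences $a_i-b_j-\theta_k$ thus have joint density at most $2^{-N}$. The $\ell_1$ ball of radius $s$ has volume $(2s)^N/N!$. Summing over paths and levels, a vertex fails to be good with probability at most
$$\sum_{N\ge1}\frac{(dK)^N(c_1N/d)^N}{N!}\le\sum_{N\ge1}(eKc_1)^N,$$
which is arbitrarily small for small $c_1$.

Choose $c_0$ with $2\pi c_0(1/\theta_2+1/c_1)\le1/2$. Write $\phi_x$ for $\phi(a_i)$ or $\phi(b_j)$ at a vertex $x$, and define
$$h(x)=\min_y\{\phi_y+\tfrac12\operatorname{dist}(x,y)\}.$$
On every edge, $|h(i)-h(j)|\le\zeta_{ij}/2$. Hence $\bar X_{ij}=X_{ij}e^{h(i)-h(j)}$ is consistent. Summing (6) along a shortest path shows that $h(x)=\phi_x$ at every good vertex.

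By unimodality, $Qa_i/\theta_2$ modulo one has density at most $1+\theta_2$, uniformly in $Q$. For any $\epsilon>0$ we can therefore choose the constants so that, with probability at least $1-\epsilon$, a given entry has two good endpoints, $|X_{ij}|\gtrsim1$, and $|\phi(a_i)-\phi(b_j)|\gtrsim1/\Lambda(d)$. At such an entry, $|\bar X_{ij}-X_{ij}|\gtrsim1/\Lambda(d)$. By Markov's inequality, fewer than $\beta n^2$ entries fail this with probability at least $1-\epsilon/\beta$. ∎

## Appendix B: Proof of Theorem 2

The first assertion was proved in Appendix A. For the second, let $w=1/(4d)$. The $K$ points $-\theta_k$ modulo $w$ leave a gap of length at least $w/K$. Let $g$ be its midpoint. Starting from Gaussian factors, round the $a_i$ to $w\mathbb Z$ and the $b_j$ to $g+w\mathbb Z$. Every entry now satisfies $\zeta_{ij}\ge1/(8Kd)$.

Define $\phi$ as in Appendix A with $c_1=1/(8K)$. Form a second matrix from $a_i+\phi(a_i)$ and $b_j+\phi(b_j)$, keeping the signs. By (6), each $\log|X_{ij}|$ changes by at most $\zeta_{ij}/2$, so no bit changes.

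Almost surely, for large $n$, every grid point in a fixed bounded interval is occupied $\gtrsim n/d$ times. Since $\phi$ is bounded and $1/2$-Lipschitz, both sequences are spread.

By the last paragraph of Appendix A and the bounded differences inequality, almost surely for large $n$, at least $90\%$ of the unrounded entries satisfy $|X_{ij}|\gtrsim1$ and $|\phi(a_i)-\phi(b_j)|\gtrsim1/\Lambda(d)$. Rounding changes $\phi$ by $O(1/d)$, which is $o(1/\Lambda(d))$ by (7) below. Fixing a realization completes the proof. ∎

## Appendix C: Proofs of Theorems 3 and 4

Let $q\ge2$. Choose a rational basis $1,\alpha_1,\dots,\alpha_{q-1}$ of the span of the $\xi_k$. Dirichlet's theorem gives a positive integer $Q'\le d^{1-1/q}$ with $\max_i\|Q'\alpha_i\|_{\mathbb Z}\lesssim d^{-1/q}$. A fixed multiple of $Q'$ clears the denominators, so
$$\Lambda(d)\lesssim d^{1-1/q}. \tag{7}$$
Moreover, for $0<g\le1$,
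$$\Lambda(d)\gtrsim d^{g}\quad\Longleftrightarrow\quad\eta(Q)\gtrsim Q^{1-1/g}. \tag{8}$$
For the forward implication, take $d=Q/\eta(Q)$, so that $\Lambda(d)\le2Q$. For the converse, either $Q\ge d^g$ or $d\eta(Q)\gtrsim d^g$.

The next lemma is a standard transference argument.

**Lemma 2.** *Let $x_1,\dots,x_s$, $s\ge2$, be integer combinations of the $\theta_k$. Suppose that $|\langle z,x\rangle|\gtrsim\|z\|_\infty^{-\nu}$ for all nonzero $z\in\mathbb Z^s$, where $\nu\ge s-1$. Then $\Lambda(d)\gtrsim d^{(s-1)/(\nu+1)}$.*

*Proof.* Write $Qx/\theta_2=y+e$ with $y\in\mathbb Z^s$, $|y|\lesssim Q$ and $|e|\lesssim\eta(Q)$. The pigeonhole principle gives a nonzero integer vector $z\perp y$ with $|z|\lesssim Q^{1/(s-1)}$. Then
$$Q|z|^{-\nu}\lesssim|\langle z,e\rangle|\lesssim|z|\,\eta(Q).$$
Thus $\eta(Q)\gtrsim Q^{1-(\nu+1)/(s-1)}$, and (8) applies. ∎

Bounds of the following kind go back to Baker [14]. We include a proof of the form we need.

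**Lemma 3.** *For every $s\ge2$ there is a positive integer $b$ such that the numbers $x_i=\log\frac{b+i}{b+i-1}$, $1\le i\le s$, satisfy $|\langle z,x\rangle|\gtrsim\|z\|_\infty^{-s-1}$ for all nonzero $z\in\mathbb Z^s$.*

*Proof.* Put $H=\|z\|_\infty$. For $j\ge1$, choose $F(y)=\pm\prod_{i=0}^s(y-i)^{e_i}$, with $e_0=e_s=j$ and $e_i\in\{j,j+1\}$, so that $z_iF\ge0$ on every $[i-1,i]$. The polynomial $G=F^{(j)}/j!$ has integer coefficients and degree at most $sj+s-1$. Integration by parts gives
$$J:=\sum_iz_i\int_{i-1}^i\frac{F(y)\,dy}{(y+b)^{j+1}}=\sum_iz_i\int_{i-1}^i\frac{G(y)\,dy}{y+b}\ \in\ G(-b)\langle z,x\rangle+D_j^{-1}\mathbb Z,$$
where $D_j=\operatorname{lcm}(1,\dots,sj+s)$. There is $A\ge s$, depending only on $s$, such that for all $b\ge s$,
$$D_j\le A^j,\qquad|G(-b)|\le A^jb^{sj+s-1},\qquad HA^{-j}b^{-j-1}\le J\le HA^jb^{-j}.$$
The lower bound on $J$ holds because all summands are nonnegative and $|F|\ge4^{-(s+1)(j+1)}$ on the middle half of each interval.

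Fix $b\ge A^{2s+6}$, and take the least $j\ge1$ with $(b/A^2)^j\ge2H$. Then $0<D_jJ\le1/2$, so $|G(-b)\langle z,x\rangle|\ge J$. Since $A^2b^{s+1}\le(b/A^2)^{s+2}$ and $(b/A^2)^j\le2Hb$,
$$|\langle z,x\rangle|\ge Hb^{-s}(A^2b^{s+1})^{-j}\ge Hb^{-s}(2Hb)^{-s-2}.\qquad∎$$

*Proof of Theorem 3.* Each $\log_2k$ is an integer combination of the $\log_2P_i$, so $\eta(Q)\asymp\max_i\|Q\log_2P_i\|_{\mathbb Z}$. With (7), this proves part 1.

For $M\in\{6,8\}$, we have $\eta(Q)=\|Q\log_23\|_{\mathbb Z}$, and (8) identifies $1/\gamma$ with the irrationality exponent. If $Q_j$ is a continued-fraction denominator of $\log_23$, then $\eta(Q)\ge1/(2Q_j)$ for $1\le Q<Q_j$. Hence $\Lambda(Q_j^2)\ge Q_j/2$, matching (7). Wu and Wang [18] prove that $|z_0+z_1\log2+z_2\log3|\ge H^{-4.117}$ for integers $z_i$ with $H=\max\{|z_1|,|z_2|\}$ sufficiently large. Lemma 2 gives $\gamma\ge1/5.117$ for all $M\ge6$, completing part 2.

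Once $K\ge b+s$, Lemmas 2 and 3 give $\gamma\ge(s-1)/(s+2)$. This proves part 3.

Finally, (3) implies $\gamma=1-1/q$ by Lemma 2 and (7). Conversely, $\gamma=1-1/q$ and (8) give $\eta(Q)\gtrsim Q^{-1/(q-1)-\epsilon}$ for every $\epsilon>0$. Khintchine's transference theorem [19, Ch. V] states that, for $\alpha\in\mathbb R^N$, the bound $\max_i\|Q\alpha_i\|_{\mathbb Z}\gtrsim Q^{-1/N-\epsilon}$ holds for all $\epsilon>0$ if and only if $\|\langle z,\alpha\rangle\|_{\mathbb Z}\gtrsim\|z\|_\infty^{-N-\epsilon}$ does. Taking $\alpha=(\log_2P_2,\dots,\log_2P_q)$ yields (3). ∎

*Proof of Theorem 4.* The upper bound follows from (7) and $q\le K-1$. Let $s=K-1$. For the stated levels and nonzero integer $z$, a fixed integer multiple of $\sum_{k\ge2} z_k\xi_k$ is a nonzero algebraic integer in $\mathbb Q(2^{1/s})$. Its norm has modulus at least one, and its other $s-1$ conjugates are $O(|z|)$. Lemma 2 therefore applies with $\nu=s-1$. Density follows from density of the rationals. ∎

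## Appendix D: Proof of Theorem 5

For the lower bound, multiply a row by $e^{c/d}$ unless one of its sampled entries would cross a level. Given $v_j$, the density of $\log|X_{ij}|$ is at most $1/2$. A row is therefore left unchanged with probability at most $Kc/2$. Taking $c$ small and applying Markov's inequality gives $\mathcal E\gtrsim_P1/d$. For a general dither, use the observed thresholds and replace $K$ by $m$.

The upper bound uses only the levels $\pm1$. We first prove convergence without a rate, and then rule out errors much larger than $1/d$ by rescaling. Write $\mathsf P$ for the law of a factor and $\varphi$ for its density.

### A. Convergence

**Lemma 4.** *Let $U,V$ be dense sequences in $\mathbb R^r$, $r\ge2$. Assume that any $r$ terms of either sequence are linearly independent and that no $\langle u,v\rangle$ equals $\pm1$. Let $F_N$ be matrices of rank at most $r$, indexed by the first $N$ terms of $U$ and $V$, with*
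$$(F_N(u,v)-t)(\langle u,v\rangle-t)\ge0\qquad(t=\pm1). \tag{9}$$
*Then $F_N(u,v)\to\langle u,v\rangle$ for every $u\in U$ and $v\in V$.*

*Proof.* Statements about finitely many indices are understood for large $N$.

*Cones are preserved.* Suppose that $u_0\in U$ is a combination of distinct $u_1,\dots,u_r\in U$ with positive coefficients. Each sign pattern $(\varsigma_k)$ other than $\pm(-,+,\dots,+)$ is realized by some $v\in V$ with $\varsigma_k\langle u_k,v\rangle>1$ for all $k$. Then $\varsigma_kF_N(u_k,v)\ge1$. A nontrivial dependence $\sum c_kF_N(u_k,\cdot)=0$, which exists by the rank bound, cannot have $\varsigma_kc_k\ge0$ for all $k$. Its signs are therefore $\pm(-,+,\dots,+)$. Thus row $u_0$ of $F_N$ is a positive combination of rows $u_1,\dots,u_r$.

*Order is preserved.* Let $v\ne v'$ and $\langle u,v\rangle>\langle u,v'\rangle$. Consider the open set
$$O=\{x:\langle x,v\rangle>t>\langle x,v'\rangle\text{ for some }t=\pm1\}.$$
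Since $v,v'$ are independent, the closed convex cone generated by $O\cap U$ contains the hyperplane $(v-v')^\perp$ and is the half-space $\langle x,v-v'\rangle\ge0$. The point $u$ is interior to it. By Carathéodory's theorem and general position, either $u\in O$ or $u$ is a positive combination of $r$ points of $O\cap U$. Each point $x\in O\cap U$ satisfies $F_N(x,v)\ge F_N(x,v')$, so $u$ does too.

The same argument applies with rows and columns exchanged. Consequently,
$$\langle u,v\rangle>\langle u',v'\rangle\ \Longrightarrow\ F_N(u,v)\ge F_N(u',v'). \tag{10}$$
Indeed, if $v\ne v'$, insert $x\in U$ with $\langle u,v\rangle>\langle x,v\rangle>\langle x,v'\rangle>\langle u',v'\rangle$.

*Entries are bounded.* Suppose that $F_N(u,v)$ is bounded in $N$ whenever $|\langle u,v\rangle|<T$. This holds for $T=1$. Fix unit vectors $e_0,\dots,e_r$ with $|\langle e_k,e_l\rangle|<b<1$ for $k\ne l$. Given $0<\langle u,v\rangle<x<T/b$, choose $u_k\in U$ near $e_k$ and $v_k\in V$ near $xe_k$.

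The matrix $[F_N(u_k,v_l)]$ is singular and has bounded off-diagonal entries. It cannot be strictly diagonally dominant, so its smallest diagonal entry is bounded above. By (10), so is $F_N(u,v)$, which is also at least $-1$. Negative inner products are symmetric. We may thus replace $T$ by $T/b$, and iteration covers all entries.

*The limit is linear.* Let $F$ be a subsequential pointwise limit, and put $\Phi(x)=\sup\{F(u,v):\langle u,v\rangle<x\}$. By (10), $\Phi$ is finite and nondecreasing, and $F(u,v)$ lies between its one-sided limits at $\langle u,v\rangle$. Hence the minors of order $r+1$ of the kernel $\Phi(\langle x,y\rangle)$ vanish whenever all their arguments are continuity points of $\Phi$.

On a sphere of radius greater than one, this kernel therefore defines a self-adjoint operator of rank at most $r$. By orthogonal invariance, the $r$ coordinate functions are eigenfunctions. Their common eigenvalue is a positive multiple of $\mathbb E[Z\Phi(Z)]$, where $Z$ is the inner product of two independent uniform points. It is positive because $Z$ is symmetric and $\Phi$ is nondecreasing, with $\Phi\ge1$ on $(1,\infty)$ and $\Phi\le-1$ on $(-\infty,-1)$.

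These eigenfunctions exhaust the rank. Hence $\Phi(x)=cx$ on every bounded interval, and (9) forces $c=1$. ∎

We now apply the lemma to the sampled problem. Call an entry of $\bar{\mathbf X}$ *mismatched* if it violates (9). Any $s$ quadratic polynomials in $k\le s$ variables have at most $(16es/k)^k$ sign patterns, zeros included [20]. Matrices of rank at most $r$ thus have $e^{O(n\log n)}$ patterns relative to $\pm1$. A pattern with at least $\epsilon n^2$ mismatches survives the observations with probability at most $e^{-\epsilon nd/M}$. By (1), the mismatched fraction is $o_P(1)$, uniformly over consistent matrices.

Let $e_N$ be the supremum of $|F_N(u_1,v_1)-\langle u_1,v_1\rangle|$ over the matrices allowed in Lemma 4. For Gaussian sequences, $e_N\to0$ almost surely. Choose $N$ with $\Pr(e_N>\epsilon)<\epsilon^2$. With probability at least $1-\epsilon$, at most an $\epsilon$ fraction of the ordered $N\times N$ submatrices have $e_N>\epsilon$. Only an $o_P(1)$ fraction contain a mismatch. Therefore
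$$\sup_{\bar{\mathbf X}\text{ consistent}}\ \frac1{n^2}\sum_{i,j}\min\{1,|\bar X_{ij}-X_{ij}|\}\to0\quad\text{in probability}. \tag{11}$$

### B. Samples Near a Level

Let $\mathcal Rf(\vartheta,s)$ be the integral of $f$ over the hyperplane $\langle u,\vartheta\rangle=s$, where $|\vartheta|=1$. Let $\Pi_t$ be the measure on $\{\langle u,v\rangle=t\}$ given by
$$\int f(u)g(v)\,d\Pi_t=\int\frac{g(v)\varphi(v)}{|v|}\,\mathcal R[f\varphi]\Big(\frac v{|v|},\frac t{|v|}\Big)dv. \tag{12}$$
By the coarea formula, $\Pi_t$ is symmetric in $u,v$ and $\mathsf P\otimes\mathsf P=\int\Pi_t\,dt$.

Fix $t,\varsigma\in\{\pm1\}$ and an annulus $\mathcal A=\{1/R\le|u|\le R\}$. Let $W_\lambda$ be $1/\lambda$ times the indicator of
$$\{(u,v)\in\mathcal A^2:\ 0<\varsigma(\langle u,v\rangle-t)<\lambda\}.$$
Let $\chi_{ij}$ indicate that $(i,j)$ is sampled with first dither $t$, an event of probability $p=d/(Mn)$. For a matrix $\mathbf B$, put $\|\mathbf B\|_\square=n^{-2}\max_{x,y\in[-1,1]^n}|x^\top\mathbf By|$.

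**Lemma 5.** *There is a function $\omega$, with $\omega(\lambda)\to0$ as $\lambda\to0$, such that*
$$\Big|\iint W_\lambda\,f(u)g(v)\,d\mathsf P\,d\mathsf P-\int_{\mathcal A^2}f(u)g(v)\,d\Pi_t\Big|\le\omega(\lambda) \tag{13}$$
*whenever $|f|,|g|\le1$. If $\lambda_n\to0$ and $d\lambda_n\to\infty$, then for each fixed small $\lambda$,*
$$\big\|\big[p^{-1}\chi_{ij}W_{\lambda_n}(u_i,v_j)-W_\lambda(u_i,v_j)\big]\big\|_\square\le\omega(\lambda)+o_P(1). \tag{14}$$

*Proof.* For $r\ge2$, the Radon transform $\mathcal R$ is compact from $L^2$ of a ball to $L^2(S^{r-1}\times\mathbb R)$ [21]. Dilation in the last variable is strongly continuous, and hence uniformly continuous on compact sets. Substituting $v=\vartheta/s$ shows that (12) is equicontinuous in $t$ near $\pm1$, over all $|f|,|g|\le\mathbf 1_{\mathcal A}$. Averaging over the band gives (13). In particular, $\mathbb EW_\lambda^2\lesssim1/\lambda$.

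For independent random functions $Y_i$ on a probability space, symmetrization and contraction [22] give
$$\mathbb E\sup_{|f|\le1}\frac1n\sum_i\big(|\langle f,Y_i\rangle|-\mathbb E|\langle f,Y_i\rangle|\big)\le\frac2n\mathbb E\Big\|\sum_i\varepsilon_iY_i\Big\|_{L^1}\le\frac2n\Big(\sum_i\mathbb E\|Y_i\|_{L^2}^2\Big)^{1/2}, \tag{15}$$
where the $\varepsilon_i$ are random signs. The supremum is nonnegative.

Put $W=W_{\lambda_n}-W_\lambda$. Apply (15) first to $W(u_i,\cdot)$ on the empirical distribution of the $v_j$, conditionally on the $v_j$. Then apply it to $W(\cdot,v_j)$ on $\mathsf P$. This bounds $\|[W(u_i,v_j)]\|_\square$ by $\sup_{f,g}|\iint Wfg\,d\mathsf P\,d\mathsf P|$ plus a nonnegative term of mean $O((n\lambda_n)^{-1/2})$. By (13), the supremum is at most $\omega(\lambda)+\omega(\lambda_n)$.

Finally, condition on the factors and apply (15) to the rows $Y_i$ of $[(\chi_{ij}/p-1)W_{\lambda_n}(u_i,v_j)]$. Their entries are independent and centered, so $\mathbb E|\langle f,Y_i\rangle|\le(\mathbb E\|Y_i\|_{L^2}^2/n)^{1/2}$. The expected $\square$-norm of this matrix is thus $O((d\lambda_n)^{-1/2})$, which proves (14). ∎

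**Lemma 6.** *Suppose that measurable maps $h,g:\mathbb R^r\to\mathbb R^r$ satisfy $\langle h(u),v\rangle+\langle u,g(v)\rangle=0$ almost everywhere for both $\Pi_1$ and $\Pi_{-1}$. Then, for some matrix $\mathbf A$, we have $h(u)=\mathbf Au$ and $g(v)=-\mathbf A^\top v$ almost everywhere.*

*Proof.* Adding the equations at $(u,v)$ and $(-u,v)$ shows that $h(u)+h(-u)$ is orthogonal to almost every point of an affine hyperplane missing the origin. Hence $h$ is odd.

For almost every direction $\vartheta$, the function $\langle h,\vartheta\rangle$ is affine, up to null sets, on almost every hyperplane orthogonal to $\vartheta$. Write $\Delta_eh=h(\cdot+e)-h$. It follows that $\Delta_e^2h(u)$ is parallel to $e$ for almost every $(u,e)$. Therefore
$$\Delta_e^2\Delta_{e'}^2h(u)=0\quad\text{for almost every }(u,e,e'), \tag{16}$$
since this vector is parallel to both $e$ and $e'$.

Equation (16) expresses $h(u)$ through eight values $h(u+je+j'e')$ with $(j,j')\ne(0,0)$. If $e,e'$ are independent and uniform in the unit ball, each of these points has bounded density. For large $B$, all eight values then have norm at most $B$ with positive probability, uniformly for $u$ in a given ball. Thus $h$ is locally essentially bounded.

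By continuity, (16) holds in the sense of distributions for all $e,e'$. All fourth derivatives of $h$ vanish, and oddness gives $h(u)=\mathbf Au+C(u)$ with $C$ a homogeneous cubic map. Moreover, $\partial_e^2C(u)$ is parallel to $e$. Taking $u=e$ gives $C(u)=S(u)u$ for a quadratic form $S$. Then $\partial_e^2C(u)=2S(e)u+2\partial_eS(u)\,e$, which forces $S=0$. Substituting $h(u)=\mathbf Au$ determines $g$. ∎

### C. The Rate

Suppose that $d\mathcal E$ is not bounded in probability. Along a subsequence there are $T_n\to\infty$, with $T_n\le d$, such that $\Pr(d\mathcal E>T_n)$ is bounded below. Put $\lambda_n=\sqrt{T_n}/d$.

By a diagonal argument, choose realizations with $d\mathcal E>T_n$ along which (11) holds, the empirical factor distributions converge to $\mathsf P$, and (14) holds with an $o(1)$ remainder for all $t,\varsigma$, integer $R$ and small rational $\lambda$. Choose consistent matrices $\bar{\mathbf X}$ with error greater than $T_n/d$.

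*Step 1: Normalization.* Let $\epsilon=(1-\beta)/4$. Let $\delta_*$ be the infimum of the numbers $\delta$ for which some factorization $\bar X_{ij}=\langle\bar u_i,\bar v_j\rangle$ in $\mathbb R^r$ has $|\bar u_i-u_i|\le\delta$ for at least $(1-\epsilon)n$ rows and $|\bar v_j-v_j|\le\delta$ for at least $(1-\epsilon)n$ columns.

We claim that $\delta_*\to0$. By (11) and random selection, there are sets $I,J$ of $r$ rows and $r$ columns with the following properties. The true factor blocks $\mathbf U_I,\mathbf V_J$ and their inverses are bounded. The entrywise error is $o(1)$ on $I\times J$, and on all but $o(n)$ entries of these rows and columns. Then $\bar{\mathbf X}_{IJ}$ is invertible, and
$$\bar{\mathbf U}=\bar{\mathbf X}_{\cdot J}\mathbf V_J^{-\top},\qquad\bar{\mathbf V}^\top=\mathbf V_J^\top\bar{\mathbf X}_{IJ}^{-1}\bar{\mathbf X}_{I\cdot}$$
is a factorization with all but $o(n)$ factors within $o(1)$ of the true ones. This proves the claim.

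Discarding a further $\epsilon n$ rows and $\epsilon n$ columns with large factors shows that the error of $\bar{\mathbf X}$ is $\lesssim\delta_*$. Hence $\delta_*\gtrsim T_n/d$. Fix a factorization admissible for $\delta=2\delta_*$. We have $\delta\to0$ and $\lambda_n/\delta\to0$.

*Step 2: A limiting equation.* Let $z_i=(z_i^0,z_i')$ and $w_j=(w_j^0,w_j')$ be the unit vectors in the directions $(\delta,\bar u_i-u_i)$ and $(\delta,\bar v_j-v_j)$. Along a subsequence, the empirical distributions of $(u_i,z_i)$ and $(v_j,w_j)$ converge to measures $\mathsf P(du)\mu_u(dz)$ and $\mathsf P(dv)\nu_v(dw)$. Define
$$\Psi(u,z,v,w)=w^0\langle z',v\rangle+z^0\langle u,w'\rangle.$$
Expanding the inner product gives
$$z_i^0w_j^0\,(\bar X_{ij}-X_{ij})/\delta=\Psi(u_i,z_i,v_j,w_j)+\delta\langle z_i',w_j'\rangle. \tag{17}$$

Take continuous functions $f(u,z)$ and $g(v,w)$ with values in $[0,1]$, supported over an annulus, such that $\varsigma\Psi\le-c<0$ on the product of their supports. By (17), for large $n$, every entry with $f(u_i,z_i)g(v_j,w_j)W_{\lambda_n}(u_i,v_j)>0$ satisfies
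$$\varsigma(\bar X_{ij}-t)<\lambda_n-(c-\delta)\delta<0<\varsigma(X_{ij}-t).$$
Consistency forces $\chi_{ij}=0$ at every such entry. Test (14) against $f$ and $g$, let $n\to\infty$, and then let $\lambda\to0$ using (13). We obtain
$$\int\Big(\int f\,d\mu_u\Big)\Big(\int g\,d\nu_v\Big)d\Pi_t=0.$$
Countably many such pairs cover $\{\Psi\ne0,\ u\ne0,\ v\ne0\}$. Thus, for $\Pi_{\pm1}$-almost every $(u,v)$,
$$\Psi=0\qquad\mu_u\otimes\nu_v\text{-almost everywhere}. \tag{18}$$

*Step 3: The limit is a function.* Let $U_0=\{u:\mu_u(z^0>0)>0\}$, and define $V_0$ in the same way. Since $z_i^0\ge1/\sqrt2$ for at least $(1-\epsilon)n$ rows, $U_0$ has positive measure.

Consider a typical $u$ whose hyperplane $\{v:\langle u,v\rangle=1\}$ meets $V_0$ in positive measure. Any subset of this hyperplane with positive measure spans $\mathbb R^r$. Equation (18) therefore excludes $z^0=0$ and determines $z'/z^0$ uniquely. Hence $\mu_u$ is a point mass and $u\in U_0$.

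Together with the symmetric statement, this gives $\mathbf 1_{U_0}(u)=\mathbf 1_{V_0}(v)$ for $\Pi_1$-almost every $(u,v)$. For almost every direction $\vartheta$, the set $U_0$ is then invariant, up to null sets, under translations orthogonal to $\vartheta$. Two independent directions give all translations. So $U_0$ has full measure, and so does $V_0$.

Consequently, $z'/z^0=h(u)$ and $w'/w^0=g(v)$ for measurable maps $h,g$, and by (18) they satisfy the hypothesis of Lemma 6.

*Step 4: Contradiction.* By Lemma 6 and weak convergence, all but $o(n)$ factors satisfy
$$\bar u_i=(\mathbf I+\delta\mathbf A)u_i+o(\delta),\qquad\bar v_j=(\mathbf I-\delta\mathbf A^\top)v_j+o(\delta).$$
The vectors $(\mathbf I+\delta\mathbf A)^{-1}\bar u_i$ and $(\mathbf I+\delta\mathbf A)^\top\bar v_j$ form another factorization of $\bar{\mathbf X}$. All but $o(n)$ of them lie within $o(\delta)$ of the true factors. This contradicts $\delta=2\delta_*$ and completes the proof. ∎
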